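\documentclass[11pt,a4paper]{article}
\usepackage[scale=0.7,centering]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}\nolimits}

\title{Fixation in a stochastic game on a random graph:\\
a short proof, and the role of ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We give a short proof of the fixation theorem of De Santis and Marinelli
for learning agents with symmetric interactions on a long-range random
graph over $\Z^2$. It uses neither mixing nor ergodicity. Their paper
describes in two ways when an agent enlarges its window of observation:
after an outcome that contradicts its memory, or only after a loss. For
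the first rule and a translation invariant environment, we show that an
agent changes opinion at most $5\lambda/2$ times on average, where
$\lambda<\infty$ is the mean total length of its links. For the second
rule the same bound holds for the changes with nonzero reward, and an
example shows that fixation itself can fail because of ties. We also give
short proofs of the elimination of losses and, for independent
interactions, of spatial mixing.
\end{abstract}

\section{Introduction}
This note simplifies the analysis of a stochastic game introduced by
E.~De Santis and C.~Marinelli \cite{DM}. Theorems \ref{t1}, \ref{t2} and
\ref{t3} below correspond to the theorems with the same numbers in that
paper. Our main concern is the last one, on fixation.

In the game, each site of $\Z^2$ is occupied by an agent with opinion
$\pm1$. An agent is rewarded for agreeing with its friends and
disagreeing with its enemies, but it does not know who they are. It
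therefore records the patterns seen in a window around itself, with the
rewards obtained, and enlarges the window when a record proves
unreliable. Fixation means that every agent changes opinion only finitely
many times. In physical terms this is a spin dynamics with memory in
which flips may raise the energy.

The only earlier proof of fixation for this game that we know is the one
in \cite{DM}. It assumes that links of length $r$ have probability
$O(r^{-9})$. Spatial mixing is obtained first, from a two-scale block
construction and a large deviation estimate. The ergodic theorem then
gives an energy density, which is split into three parts and controlled
by the third moment of the longest link at a site.

We replace all of this by two inequalities. Let $G_x$ be the sum of the
payoffs that agent $x$ obtains at its flips up to a given time, and let
$\ell_x$ be the total length of its links. For symmetric, translation
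invariant interactions, and under the rule (S) discussed next,
\[
\text{number of flips of $x$}\le G_x+2\ell_x,
\qquad \E G_x\le \tfrac12\E\ell_x .
\]
The first inequality is deterministic: a link of length $r$ can mislead
the agent at no more than $r$ enlargements, after which it lies inside
the window. The second holds because the payoffs that the two ends of a
link draw from it at their flips alternate in sign. Only
$\E\ell_x<\infty$ is needed, so the exponent $9$ can be lowered to any
number larger than $3$.

The statement in \cite{DM} needs one correction. The algorithm listed in
Section 3 of that paper enlarges the window only after a loss; we call
this rule (L). Remark 2 of the same paper says that the window is
enlarged whenever a known pattern comes with a different outcome. We read
this as an outcome different from the one predicted by the record, and
call it rule (S). The two rules differ only when a present or recorded
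reward is zero. The proof in \cite{DM} takes for granted that all late
flips strictly lower the energy, which is true under (S) but not under
(L). We prove fixation under (S). Under (L) we prove that there are
finitely many flips with nonzero reward, and that \emph{fixation is false
in general} (Proposition \ref{p:ex}).

The use of mean energy to count flips is due to S.~Nanda, C.~M.~Newman
and D.~L.~Stein \cite{NNS}. The closest work to ours is that of
E.~De Santis and C.~M.~Newman \cite{DSN}, who present the argument by
mass transport, without ergodicity or the Markov property, for dynamics
that never raise the energy. Our second inequality is their computation
(12)--(14), written edge by edge. I.~Benjamini et al.\ \cite{BCOTT} use
mass transport similarly for majority dynamics on unimodular graphs. What
we add is the first inequality, which pays for the flips that raise the
energy.

To cover signs that are not translation invariant we adapt the summable
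weights of Y.~Ginosar and R.~Holzman \cite{GH} and of O.~Tamuz and
R.~J.~Tessler \cite{TT}. Our proof of mixing rests on the standard count
of time-ordered paths in the graphical construction of T.~E.~Harris
\cite{Harris}, and follows the spread of disagreements as in \cite{DM}.
For constructions on graphs of unbounded degree see A.~Ganguly and
K.~Ramanan \cite{GR} and K.~Guha Mazumder \cite{GM}. Keeping a site in a
permanent tie by freezing its surroundings is a familiar device in
zero-temperature dynamics; see A.~Gandolfi, C.~M.~Newman and D.~L.~Stein
\cite{GNS}.

Section \ref{s:model} sets up the model and Section \ref{s:strat} the
strategy. Section \ref{s:mix} constructs the process and proves mixing,
and Section \ref{s:fix} treats fixation. A reader who accepts, as in
\cite{DM}, that the process exists and is translation invariant needs
only Lemmas \ref{l:error}, \ref{l:count} and \ref{l:mass} for the proof
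of Theorem \ref{t3}.

\section{Model and notation}\label{s:model}
We write $|x|$ for the $\ell^1$ norm on $\Z^2$, $O$ for the origin, and
$\Lambda_r(x)=\{y:|x-y|\le r\}$. Each pair of distinct sites $x,y$ is
linked, written $x\sim y$, with probability $p(x-y)$, independently of the
other pairs. Here $p(z)=p(-z)$, $p(O)=0$, and $p(z)=1$ for $|z|=1$.

\smallskip\noindent
\textbf{Standing assumption.} $\lambda:=\sum_z|z|\,p(z)<\infty$.
\smallskip

\noindent
This is weaker than the assumption $p(z)\le C|z|^{-9}$ of \cite{DM}. Put
\begin{equation}\label{e:ell}
k_r(x)=\#\{y\sim x:|x-y|>r\},\qquad
\ell_x=\sum_{y\sim x}|x-y|=\sum_{r\ge0}k_r(x).
\end{equation}
Then $\E\ell_x=\lambda$. The degree $k_0(x)$ and the length $\rho_x$ of
the longest link at $x$ are at most $\ell_x$, hence almost surely finite.

The interactions are given by a random function $j$, with
$j(x,y)\in\{-1,+1\}$ if $x\sim y$ and $j(x,y)=0$ otherwise. Each site
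carries a uniform initial opinion $\sigma_0(x)\in\{-1,+1\}$, a rate one
Poisson clock with rings $t_{x,1}<t_{x,2}<\cdots$, and a supply of fair
coins. These \emph{site data} are independent of each other and of $j$.
Almost surely no two clocks ring together.

The opinion $\sigma_t(x)$ is right-continuous in $t$ and can change only
at a ring of $x$. At such a ring $t$ the agent chooses $\sigma_t(x)$. Its
\emph{payoff} and its \emph{reward} are then
\[
g_t(x)=\sigma_t(x)\sum_y j(x,y)\sigma_t(y),\qquad h_t(x)=\sgn g_t(x),
\]
with $\sgn0=0$. The agent is told only the reward, and it \emph{loses} if
$h_t(x)=-1$. A ring at which the opinion changes is a \emph{flip}, and a
flip with reward $0$ is \emph{neutral}. Let $M_x$ be the total number of
flips of $x$, and $M_x^*$ the number of those that are not neutral.

\section{A strategy that eliminates losses}\label{s:strat}
We recall the strategy of \cite{DM}. Agent $x$ keeps a radius $r$ and a
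list of records. To \emph{record} at time $t$ is to store the triple
$(\sigma_t|_{\Lambda_r(x)},\sigma_t(x),h_t(x))$.

At its first ring the agent chooses its opinion by a coin toss, sets
$r=1$ and records. At a later ring $t$ it looks up the pattern
$\eta=\sigma_{t-}|_{\Lambda_r(x)}$.
\begin{itemize}
\item If $\eta$ is not in the list, the agent keeps its opinion and
records.
\item If the list contains $(\eta,u',h')$, the agent plays $u'$ when
$h'\ge0$ and $-u'$ when $h'=-1$. It thus expects the reward $|h'|$. After
receiving the reward it may \emph{enlarge}, that is, increase $r$ by one
and record.
\end{itemize}
The two rules for this last step are:
\begin{itemize}
\item[(S)] enlarge after a surprise, that is, if $h_t(x)\ne|h'|$;
\item[(L)] enlarge after a loss, that is, if $h_t(x)=-1$.
\end{itemize}
Every loss at a known pattern is a surprise. The following lemma bounds
the error of a record.

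\begin{lemma}\label{l:error}
If at a ring $t$ agent $x$, with radius $r$, uses a record made at time
$s$, then
\[
\bigl|\,g_t(x)-|g_s(x)|\,\bigr|\le 2k_r(x).
\]
\end{lemma}
\begin{proof}
The move is chosen so that
$\sigma_t(x)\sum_yj(x,y)\sigma_s(y)=|g_s(x)|$. Replacing $\sigma_s(y)$ by
$\sigma_t(y)$ affects only the $k_r(x)$ linked sites outside
$\Lambda_r(x)$, and changes each of their terms by at most $2$.
\end{proof}

\begin{thm}\label{t1}
Let $x$ follow the strategy, with either rule. Whatever the other agents
play, there is an almost surely finite time $T_x$ such that $h_t(x)\ge0$
at every ring $t>T_x$ of $x$.
\end{thm}
\begin{proof}
If $r=\rho_x$, then $k_r(x)=0$, and Lemma \ref{l:error} excludes
surprises. So the radius never exceeds $\rho_x$. No pattern is recorded
twice, so there is a last record; let $T_x$ be its time. Since every loss
produces a record, there is no loss after $T_x$.
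\end{proof}

\section{Construction and spatial mixing}\label{s:mix}
Call a strategy of $x$ \emph{local} if its $n$th decision is a measurable
function of the site data of $x$, of $j(x,\cdot)$, and of the
trajectories strictly before $t_{x,n}$ of the sites that are linked to
$x$ or lie in $\Lambda_n(x)$. This includes the updating rules allowed by
Hypothesis H of \cite{DM}. It also includes the strategy of Section
\ref{s:strat}, whose radius after $n$ rings is at most $n$. In this
section all agents use local strategies.

Fix $t>0$. Let $Z_x$ consist of the set of sites linked to $x$, together
with the trajectories on $[0,t]$ of these sites and of $x$. For
$\Gamma\subset\Z^2$, let $\mathcal F_t^{\Gamma}$ be the $\sigma$-algebra
generated by $(Z_x)_{x\in\Gamma}$.

\begin{thm}\label{t2}
Suppose that the strategies are local and that the variables
$(j(x,y),j(y,x))$, indexed by unordered pairs, are independent. Let
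$\Gamma_n\uparrow\Z^2$ be finite sets. Then, for every finite
$\Delta\subset\Z^2$ and every $\eta\in\{-1,+1\}^\Delta$,
\[
\P\bigl(\sigma_t|_\Delta=\eta\bigm|\mathcal F_t^{\Gamma_n^c}\bigr)
\longrightarrow\P(\sigma_t|_\Delta=\eta)
\qquad\text{a.s.\ and in }L^1.
\]
\end{thm}

The condition on $j$ holds when the signs are fixed in advance or drawn
independently. For rules that make no use of signs, as in Hypothesis H,
take $j(x,y)=1_{\{x\sim y\}}$.

We need two lemmas, neither of which uses this condition. Let $N_x$ be
the number of rings of $x$ in $[0,t]$. Say that $x$ \emph{watches}
$y\ne x$ if $x\sim y$ or $|x-y|\le N_x$. A \emph{chain} from $x_0$ to
$x_n$, where $n\ge0$, is a sequence of distinct sites $x_0,\dots,x_n$
such that $x_i$ watches $x_{i-1}$ for $1\le i\le n$, and $x_1,\dots,x_n$
have respective rings $s_1<\dots<s_n\le t$.

\begin{lemma}\label{l:chain}
Almost surely, only finitely many chains start or end at any given site.
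\end{lemma}
\begin{proof}
Fix distinct $x_0,\dots,x_n$. Given the graph and the numbers $N_x$, the
rings are independent uniform points of $[0,t]$. Each choice of one such
point for each of $x_1,\dots,x_n$ is increasing with probability $1/n!$.
So the sequence is a chain with probability at most
\[
\frac1{n!}\,\E\prod_{i=1}^nN_{x_i}1_{\{x_i\text{ watches }x_{i-1}\}}
=\frac1{n!}\prod_{i=1}^nq(x_{i-1}-x_i),
\]
where $q(z)=\E[N_O1_{\{O\text{ watches }z\}}]$. The factors are
independent because they involve different clocks and different pairs.
Moreover
\[
c:=\sum_zq(z)\le t\lambda+\E[N_O(2N_O+1)^2]<\infty.
\]
Hence the mean number of chains with a given first site, or a given last
site, is at most $\sum_nc^n/n!=e^c$.
\end{proof}

We call a realization of $j$ and the site data \emph{regular} if the
conclusion of Lemma \ref{l:chain} holds for every integer $t$, and hence
for every $t$.

\begin{lemma}\label{l:constr}
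\textup{(a)} A regular realization determines a unique process $\sigma$.
If all agents use the same strategy, this map commutes with translations.

\textup{(b)} Suppose that two regular realizations have the same site
data and the same $j(x,\cdot)$ at every $x$ outside a set $F$. If the two
trajectories of a site differ on $[0,t]$, then the first realization has
a chain from $F$ to that site.
\end{lemma}
\begin{proof}
A decision of $x$ in $[0,t]$ calls on earlier decisions of $x$ and of
sites that $x$ watches. These call on still earlier ones, and so on.
Erasing loops from a sequence of such calls gives a chain ending at $x$.
So finitely many sites, and finitely many rings, are involved, and the
decisions can be computed in order of time. This gives a solution.

Now take any two solutions for realizations as in (b). If the
trajectories of $x\notin F$ differ, they first do so at a ring of $x$,
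and some site watched by $x$ must differ strictly earlier. Repeat this
step as long as the current site is outside $F$. The sites visited are
distinct, and in reverse order they form a chain ending at $x$. The
procedure therefore stops, necessarily in $F$. This proves (b). The case
$F=\emptyset$ gives uniqueness, which implies consistency in $t$ and
commutation with translations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $\omega$ be the independent family formed by the site data and the
pairs $(j(x,y),j(y,x))$. Obtain $\omega'$ by resampling a finite set $I$
of its coordinates. By Lemmas \ref{l:chain} and \ref{l:constr}(b), almost
surely only finitely many trajectories on $[0,t]$ change. Since degrees
are finite, only finitely many $Z_x$ change.

Thus every $A\in\bigcap_n\mathcal F_t^{\Gamma_n^c}$ satisfies
$1_A(\omega)=1_A(\omega')$ almost surely, and so is independent of the
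coordinates in $I$. As $I$ is arbitrary, $\P(A)\in\{0,1\}$. The reverse
martingale convergence theorem now gives the claim.
\end{proof}

\begin{rmk}
Lemma \ref{l:constr}(b) also gives the uniform estimate that appears in
the proof in \cite{DM}. Changing the initial opinions outside $\Gamma_n$
in any way alters $\P(\sigma_t|_\Delta=\eta)$ by at most the probability
of a chain from $\Gamma_n^c$ to $\Delta$. This tends to zero by Lemma
\ref{l:chain}.
\end{rmk}

\section{Fixation}\label{s:fix}
From now on $j(x,y)=j(y,x)$, and all agents follow the strategy of
Section \ref{s:strat} with the same rule.

\begin{thm}\label{t3}
Suppose that $j$ is symmetric, that its law is translation invariant, and
that $\lambda<\infty$. Then for every $x$:
\begin{itemize}
\item[\textup{(a)}] under rule \textup{(S)}, $\E M_x\le 5\lambda/2$, and
in particular $\P(M_x<\infty)=1$;
\item[\textup{(b)}] under rule \textup{(L)}, $\E M_x^*\le5\lambda/2$.
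\end{itemize}
\end{thm}

Let $m_x(t)$ be the number of flips of $x$ in $[0,t]$, where neutral
flips are counted under (S) but not under (L). Let $G_x(t)$ be the sum of
the payoffs of $x$ over all its flips in $[0,t]$.

\begin{lemma}\label{l:count}
$m_x(t)\le G_x(t)+2\ell_x$.
\end{lemma}
\begin{proof}
Regard the first ring as an enlargement from radius $0$ to radius $1$.
Every record $(\eta,u',h')$ has $u'=\eta(x)$. So a flip at a later ring
comes from a record with $h'=-1$, whose payoff had absolute value at
least $1$.

A flip that causes no enlargement has reward $1$ under (S), and reward
$0$ or $1$ under (L). Payoffs are integers, so it adds at least as much
to $G_x$ as to $m_x$.

A flip that takes the radius from $r$ to $r+1$ has payoff at least
$1-2k_r(x)$. For $r\ge1$ this is Lemma \ref{l:error}; for $r=0$ the
payoff is at least $-k_0(x)\ge1-2k_0(x)$. Each $r$ occurs at most once,
so $G_x(t)\ge m_x(t)-2\sum_{r\ge0}k_r(x)$. Now use (\ref{e:ell}).
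\end{proof}

\begin{lemma}\label{l:mass}
If the law of $j$ is translation invariant, then $\E G_x(t)\le\lambda/2$.
\end{lemma}
\begin{proof}
Write $G_x(t)=\sum_ya(x,y)$, where
\[
a(x,y)=\sum_{s\le t:\ x\text{ flips at }s}j(x,y)\sigma_s(x)\sigma_s(y).
\]
If $x\sim y$, the product $j(x,y)\sigma_s(x)\sigma_s(y)$ changes sign
exactly at the flips of $x$ and of $y$. As $j$ is symmetric,
$a(x,y)+a(y,x)$ is a sum of terms $\pm1$ with alternating signs. Hence
\begin{equation}\label{e:alt}
a(x,y)+a(y,x)\le1_{\{x\sim y\}}.
\end{equation}
The law of $(j,\sigma)$ is translation invariant by Lemma
\ref{l:constr}(a), so $\E a(y,O)=\E a(O,-y)$. Also
$\E|a(O,y)|\le t\,p(y)$, which is summable. Therefore
\[
2\,\E G_x(t)=2\,\E G_O(t)=\sum_y\E\bigl[a(O,y)+a(y,O)\bigr]
\le\sum_yp(y)\le\lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The two lemmas give $\E m_x(t)\le\lambda/2+2\lambda$. Let $t\to\infty$.
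\end{proof}

We close with two complements. The law of the signs is not specified in
\cite{DM}, although the proof there uses its translation invariance.
Under the decay assumed in that paper, part (a) still gives fixation
without this invariance, in the following form.

\begin{prop}\label{p:weights}
If $\sum_z|z|^2p(z)<\infty$, then under rule \textup{(S)} one has
$\P(M_x<\infty)=1$ for every symmetric $j$.
\end{prop}
\begin{proof}
The $\ell_x$ are identically distributed, with variance at most
$\sum_z|z|^2p(z)$. Hence $\sum_x\P(8\ell_x>|x|)<\infty$, and almost
surely there is $K\ge1$ with $8\ell_x\le K+|x|$ for all $x$. Put
$w_x=(K+|x|)^{-4}$. By convexity,
\[
\sum_{y\sim x}(w_x-w_y)^+\le\frac{4\ell_xw_x}{K+|x|}\le\frac{w_x}2 .
\]
The sums below converge absolutely almost surely, because
$w_x\ell_x\le(1+|x|)^{-3}$ and $m_x(t)\le N_x$, with $\E N_x=t$. Write
$w_x=\min(w_x,w_y)+(w_x-w_y)^+$. Apply (\ref{e:alt}) to the first term,
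and $|a(x,y)|\le m_x(t)1_{\{x\sim y\}}$ to the second, to get
\[
\sum_xw_xG_x(t)=\sum_{x,y}w_xa(x,y)
\le\frac12\sum_xw_x\ell_x+\frac12\sum_xw_xm_x(t).
\]
Lemma \ref{l:count} now yields
$\sum_xw_xm_x(t)\le5\sum_xw_x\ell_x$. This bound is finite and does not
depend on $t$.
\end{proof}

The second complement shows that $M_x^*$ cannot be replaced by $M_x$ in
part (b), even under all the assumptions of \cite{DM}.

\begin{prop}\label{p:ex}
Let $p(z)=|z|^{-9}$ for $z\ne O$, and $j(x,y)=1_{\{x\sim y\}}$. Under
rule \textup{(L)}, $\P(M_O=\infty)>0$.
\end{prop}
\begin{proof}
Let $v_i=(4i,0)$ for $1\le i\le4$. Assign the signs $+,-,-,+$ to
$v_1,\dots,v_4$, and give the four lattice neighbors of each $v_i$ the
sign opposite to that of $v_i$. Assign $+$ to $O$ and to two of its
lattice neighbors, and $-$ to the other two. The twenty lattice neighbors
split by sign into two sets $B^+$ and $B^-$ of ten sites each. Consider
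three events concerning these $25$ sites.
\begin{itemize}
\item[(i)] The links of length greater than $1$ that touch them are
exactly the pairs inside $B^+$, the pairs inside $B^-$, and the four
pairs $\{O,v_i\}$.
\item[(ii)] At each of them, the initial opinion and the first coin toss
equal the assigned sign.
\item[(iii)] $t_{v_1,2}<t_{O,1}<t_{v_2,2}<t_{O,2}<t_{v_3,2}<t_{O,3}
<t_{v_4,2}<t_{O,4}$.
\end{itemize}
These events are independent and have positive probability. For (i) this
is because $p$ is summable and $0<p(z)<1$ for $|z|>1$. Suppose that all
three occur.

A site of $B^\pm$ has nine links inside its own set and four other links.
Until some site of $B^+\cup B^-$ flips, all their payoffs are thus at
least $5$. None of them flips at its first ring, and a later flip
requires a recorded loss. So none of them ever flips.

At $v_i$ the four frozen neighbors outweigh $O$. Hence $v_i$ loses at its
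first ring, flips and wins at its second, and never flips again. By
(iii), the sum $\sum_{y\sim O}\sigma_t(y)=\sum_i\sigma_t(v_i)$ equals
$-2$, $0$, $2$ at the first three rings of $O$, and $0$ at all later
ones.

Only two patterns occur on $\Lambda_1(O)$. Call them $\eta^+$ and
$\eta^-$, according to the opinion of $O$. At its first ring $O$ records
$(\eta^+,+1,-1)$. At the second it uses this record and flips. The reward
is $0$, so it does not enlarge. At the third it sees a new pattern, keeps
its opinion, and records $(\eta^-,-1,-1)$. From then on every ring
produces a flip with reward $0$, and neither the radius nor the list
changes.
\end{proof}

\begin{rmk}
Lemma \ref{l:count} uses rule (S) only to ensure that losing flips and
neutral flips cause an enlargement. Theorem \ref{t3}(a) therefore also
holds if (L) is amended only by enlarging after a neutral flip as well.
\end{rmk}

\begin{rmk}
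At the first ring and at enlargements, \cite{DM} does not say whether the
stored pattern shows the agent's opinion after the move, as we have
assumed, or before it. The second convention leaves Lemmas \ref{l:error}
and \ref{l:mass}, Theorem \ref{t1} and Proposition \ref{p:ex} unchanged.
In the proof of Lemma \ref{l:count}, the bound $1-2k_r(x)$ becomes
$-2k_r(x)$. There are at most $\rho_x\le\ell_x$ enlargements, so under
the hypotheses of Theorem \ref{t3} we get $\E M_x^*\le7\lambda/2$ for
both rules.

Under (S), a neutral flip after $T_x$ must come from a record with
$h'=0$ and $u'\ne\eta(x)$. Only the first record at the final radius can
be of this kind. All such flips thus have the same direction, and any two
are separated by a flip that is not neutral. So $M_x<\infty$ almost
surely with this convention too.
\end{rmk}

\end{document}
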